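\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\Law}{\mathscr L}
\newcommand{\Err}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title[Mixed scores in infinite dimensions]{Mixed scores and geometric mixtures in infinite dimensions: global, sharp and second-order estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

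\begin{document}

\begin{abstract}
A learned diffusion score can be regularized by averaging it with a model-based score. Schneider et al.\ proved that the average is within $Ct$ of the score of the geometric mixture, on bounded subsets of $\R^n$, for small diffusion times $t$, and with a constant depending on $n$. They left the infinite-dimensional case open.

We prove the estimate on separable Hilbert spaces, globally in space and with explicit dimension-free constants. It holds for measures with Lipschitz scores, including mutually singular ones, and for smooth perturbations of an arbitrary Gaussian measure. For a Gaussian regularizer we obtain a bound for all times that is independent of the forward map and of the data, and whose constant is optimal on an explicit range of times.

We then show that one additional evaluation of each score improves the rate from $t$ to $t^2$, also under the original hypotheses. Finally, we give a sharp time-integrated bound that needs no smoothness at all.
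\end{abstract}

\maketitle

\section{Introduction}

Score-based diffusion (SBD) models generate samples by reversing a noising process, using the scores of the noised distributions \cite{Song}. In Bayesian inverse problems the unknown is usually a function. This has led to formulations of SBD on Hilbert spaces \cite{Baldassari,Pidstrigach}, where one looks for guarantees that survive refinement of the discretization.

In their study of diffuse optical tomography, Schneider et al.\ \cite{Source} regularize a learned posterior score by forming a convex combination with the score of a Gaussian posterior. Their main theoretical result \cite[Theorem 3.2]{Source} concerns densities $p_0,p_1\in C_b^3(\R^n)$ that satisfy certain decay conditions and are bounded below on a bounded set $\Omega$. It states that on $\Omega$, and for small $t$, the mixed score is within $Ct$ of the diffusion score of the geometric mixture $p_1^\alpha p_0^{1-\alpha}$.

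Three questions arise. First, $C$ depends on $n$, and the authors ask for an estimate that is invariant under discretization and for an extension to infinite dimensions. There the two measures may be mutually singular, so even the meaning of the mixture needs attention. Second, a sampler runs through all diffusion times and is not confined to $\Omega$. Finally, one may ask whether the same two scores can give a better rate.

It is well known that noising does not commute with geometric averaging \cite{Du,Bradley}. Explicit Gaussian computations appear in \cite{Soiffer}, and particle corrections in \cite{Skreta}. For classifier-free guidance, where $\alpha>1$, Moufad et al.\ \cite{Moufad} identify the discrepancy as the gradient of a R\'enyi divergence and show that it is $O(t)$ at each fixed point. For an infinitesimal tempering of one density, Goyal and Yadav \cite{Goyal} find a correction that is accurate to order $t^2$ on compact sets under a $C^6$ assumption. Zheng and Lan \cite{Zheng} propose to evaluate the two scores at implicitly defined shifted points, and show that this is exact when the scores are harmonic. These results are finite-dimensional, and we are not aware of an earlier dimension-free version of the estimate in \cite{Source}.

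\subsection{Our contribution}

Theorem \ref{thm:main} proves the $O(t)$ estimate on a Hilbert space, globally in $x$. It requires no third derivatives and no lower bound on a density, and it covers mutually singular pairs. In the case used in \cite{Source}, where one measure is Gaussian, Theorem \ref{thm:gauss} gives a bound for every $t>0$. Its constant is optimal on an explicit initial range of times, and within a factor two of optimal afterwards. Corollary \ref{cor:ip} deduces a bound on the bias of the sampler that does not involve the forward map, the data or the dimension.

Theorem \ref{thm:shift} shows that a shifted mixed score has error $O(t^2)$. The rule is the first fixed-point iterate of the construction in \cite{Zheng}; what we add is the error estimate for non-Gaussian measures in any dimension. By Corollary \ref{cor:local}, our results contain \cite[Theorem 3.2]{Source}, and the shifted rule attains the rate $t^2$ under the hypotheses of that theorem.

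Proposition \ref{prop:slow} shows that the standing assumption of \cite{Source} on Hilbert space does not by itself yield any rate. Nevertheless, Theorem \ref{thm:rough} bounds the time-integrated error, with an optimal constant, for any two measures with finite second moments that are not mutually singular.

\section{Preliminaries}

\subsection{Bayesian inverse problems}
Let $H$ be a real separable Hilbert space, possibly of finite dimension. Consider $y=Ax+\epsilon$, with $A:H\to\R^m$ bounded and linear and $\epsilon\sim\N(0,\Gamma_{\rm obs})$. A prior $\mu$ has the posterior
\[
\mu^y(\dd x)\propto\exp\bigl(-\tfrac12|\Gamma_{\rm obs}^{-1/2}(Ax-y)|^2\bigr)\,\mu(\dd x).
\]
If $\nu$ is Gaussian with covariance $S$, then $\nu^y$ is Gaussian with covariance $\Gamma_{\rm post}\le S$ \cite{Stuart}.

\subsection{Score-based diffusion models}
Let $\C$ be an injective trace class covariance operator with orthonormal eigenbasis $\C e_j=c_je_j$. Write $P_n$ for the orthogonal projection onto $H_n=\operatorname{span}(e_1,\dots,e_n)$. The Cameron--Martin space $H_\C$ has the norm $\norm h_\C=\|\C^{-1/2}h\|$, which we set to $\infty$ outside $H_\C$. It dominates the norm of $H$ up to a constant.

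The noising process is $\dd X_t=-\frac12X_t\,\dd t+\C^{1/2}\dd B_t$. Throughout,
\[
\tau=e^t-1,\qquad \lambda=\lambda(t)=e^{t/2}/\tau,\qquad u=e^{t/2}x .
\]
Then $U:=e^{t/2}X_t=X_0+\sqrt\tau\,\xi$, where $\xi\sim\N(0,\C)$ is independent of $X_0$. For $X_0\sim\mu$, the \emph{denoising law} $\rho^u$ is the law of $X_0$ given $U=u$. The score of \cite{Pidstrigach,Source} is
\begin{equation}\label{eq:score}
s(x,t;\mu)=-\frac{x-e^{-t/2}\E(X_0\mid X_t=x)}{1-e^{-t}}
=\lambda\Bigl(\int z\,\rho^u(\dd z)-u\Bigr).
\end{equation}
On $\R^n$ it equals $\C\nabla\log p_t$, where $p_t$ is the density of $X_t$. At $t=0$ we use the classical logarithmic derivative of a measure \cite{BogachevDiff}.

\begin{definition}
A probability measure $\mu$ on $H$ with finite second moment has the \emph{initial score} $F\in L^2(\mu;H)$ if
\begin{equation}\label{eq:ibp}
\int\bigl(c_j\partial_jf+f\langle F,e_j\rangle\bigr)\,\dd\mu=0
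\end{equation}
for all $j\le n$ and $f\in C_c^\infty(H_n)$, where $f$ is identified with $f\circ P_n$.
\end{definition}

By a cut-off argument, \eqref{eq:ibp} also holds for affine functions on $H_n$. For a positive $C^1$ density $p$ on $\R^n$, the identity says that $F=\C\nabla\log p$.

\subsection{Geometric mixtures}
Fix $\alpha\in(0,1)$. If $\mu_0,\mu_1$ have densities $p_0,p_1$ with respect to a measure $\varsigma$ and are not mutually singular, their geometric mixture is
\begin{equation}\label{eq:mix}
\mu_\alpha=Z_\alpha^{-1}p_1^\alpha p_0^{1-\alpha}\,\varsigma,\qquad
Z_\alpha=\int p_1^\alpha p_0^{1-\alpha}\,\dd\varsigma\in(0,1].
\end{equation}
On $\R^n$ this operation averages the initial scores. We take that property as the definition in case (A) below, where it remains meaningful for singular pairs. A subscript $\alpha$ on $F$, $\Phi$, $\kappa$ or $k$ denotes the convex combination; for example $F_\alpha=\alpha F_1+(1-\alpha)F_0$.

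\begin{assumption}\label{ass}
One of the following holds.
\begin{itemize}
\item[(A)] The measures $\mu_0,\mu_1$ have initial scores $F_0,F_1:H\to H$, and $\mu_\alpha$ is a measure with initial score $F_\alpha$. We put $V=H$ and $\theta=\tau$.
\item[(B)] We have $\mu_\beta\propto e^{\Phi_\beta}\gamma$ for $\beta\in\{0,\alpha,1\}$, where $\gamma$ is a Gaussian measure on $H$ with covariance $S$. The potentials $\Phi_i\in C^1(H)$ satisfy $\Phi_i(z)\le c(1+\norm z)$ for some $c$, and $\nabla\Phi_i$ grows at most polynomially. We put
\[
F_i=\C\nabla\Phi_i,\qquad V=H_\C,\qquad \theta=(r^{-1}+\tau^{-1})^{-1},
\]
where $r\in(0,\infty]$ satisfies $S\le r\C$. The choice $r=\infty$ is always allowed.
\end{itemize}
In both cases there are $M_i\ge0$ and $\kappa_i\in\R$, $i=0,1$, such that for $z\in H$ and $h\in V$,
\[
\norm{F_i(z+h)-F_i(z)}_V\le M_i\norm h_V,\qquad
\langle F_i(z+h)-F_i(z),h\rangle_V\le\kappa_i\norm h_V^2 .
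\]
\end{assumption}

One may always take $\kappa_i=M_i$. In case (B), $\mu_\alpha$ is the measure \eqref{eq:mix}.

\begin{remark}
Let $k_0,k_1>0$, and let $\Phi_0,\Phi_1$ be bounded above with Lipschitz gradients. Then $\mu_\beta\propto e^{\Phi_\beta}\N(0,\C/k_\beta)$ satisfies (A), with $F_\beta(z)=-k_\beta z+\C\nabla\Phi_\beta(z)$. Here $\mu_\alpha$ is the weak limit of the ordinary geometric mixtures of the discretizations on $H_n$. If $\dim H=\infty$ and $k_0\ne k_1$, the three measures are mutually singular by the Feldman--H\'ajek theorem.
\end{remark}

\section{Dimension-free estimates for the mixed score}

We study the error
\[
\Err(x,t)=\alpha s(x,t;\mu_1)+(1-\alpha)s(x,t;\mu_0)-s(x,t;\mu_\alpha).
\]
Write $\rho_\beta$ for the denoising law of $\mu_\beta$ at $u=e^{t/2}x$, and set
\[
g=F_1-F_0,\qquad G=G(x,t)=\int\norm g_V\,\dd\rho_\alpha,\qquad M=\max(M_0,M_1).
\]

\begin{theorem}\label{thm:main}
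Let Assumption \ref{ass} hold, and let $t>0$ satisfy $\theta\max(\kappa_0,\kappa_1)<1$. Then
\begin{equation}\label{eq:main}
\norm{\Err(x,t)}_V\le\alpha(1-\alpha)\,\lambda\theta^2
\Bigl(\frac{M_0}{1-\theta\kappa_0}+\frac{M_1}{1-\theta\kappa_1}\Bigr)G(x,t).
\end{equation}
In case (A) the scores have unique continuous versions, and \eqref{eq:main} holds for every $x\in H$. In case (B) the three laws of $X_t$ are equivalent, and \eqref{eq:main} holds almost everywhere.
\end{theorem}

Since $\lambda\theta^2\le e^{t/2}(e^t-1)$, the bound is of order $t$. Clearly $G\le\sup\norm g_V$, and for $X_0\sim\mu_\alpha$ Jensen's inequality gives $\E\, G(X_t,t)^2\le\int\norm g_V^2\dd\mu_\alpha$. In case (A) with $\tau M\le\frac12$, estimate \eqref{eq:moments} below gives
\begin{equation}\label{eq:G}
G(x,t)\le\norm{g(u)}+2M\bigl(\sqrt{2\tau\tr\C}+2\tau\norm{F_\alpha(u)}\bigr).
\end{equation}
Thus in case (A) we have $\norm{\Err(x,t)}\le Ct(1+\norm x)$ on all of $H$ for small $t$.

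For a Gaussian regularizer the restriction on $t$ can be removed. With the convention that a fraction with denominator zero is $+\infty$, let
\[
R_\alpha(q)=\min\Bigl\{2,\frac{(1-\alpha)q}{(1-\alpha q)_+}\Bigr\},\qquad q\ge0 .
\]
The two expressions agree at $q=2/(1+\alpha)$, and $R_\alpha(q)\le(1+\alpha)q$ for all $q$.

\begin{theorem}\label{thm:gauss}
Let Assumption \ref{ass}(B) hold with $\Phi_0=0$, $M=M_1$ and $\norm{F_1}_\C\le L$. Then for every $t>0$ and almost every $x$,
\begin{equation}\label{eq:gauss}
\norm{\Err(x,t)}_\C\le\alpha\lambda\theta L\,R_\alpha(\theta M)\le\alpha(1+\alpha)LM\lambda\theta^2 .
\end{equation}
Fix $\alpha,t,M$ and $r<\infty$. If $\theta M\le1$, no number smaller than $R_\alpha(\theta M)$ makes the first inequality true for all admissible $L$ and $\Phi_1$, even when $H=\R$. If $\theta M>1$, the best such number is at least $R_\alpha(\theta M)/2$.
\end{theorem}

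The proof in \cite{Source} compares each of the three scores with its value at $t=0$. Each comparison produces a Laplacian, and with it the dimension. We compare the three denoising laws with each other instead, using two lemmas. The first is a Hilbert space form of a known synchronous coupling bound; see \cite{Huggins,Khudiakova} for finite-dimensional versions. We write $W_p$ for the Wasserstein distance.

\begin{lemma}\label{lem:compare}
Let $\rho,\rho'$ have initial scores $b,b'$. Suppose that $b$ is Lipschitz and that $\langle b(z)-b(z'),z-z'\rangle\le-c\norm{z-z'}^2$ with $c>0$. Then
\[
W_p(\rho,\rho')\le c^{-1}\norm{b-b'}_{L^p(\rho')},\qquad p=1,2 .
\]
If $\dim H<\infty$, the same holds with $\langle\cdot,\cdot\rangle_\C$ and $\norm\cdot_\C$ in both hypothesis and conclusion.
\end{lemma}

\begin{proof}
We use the following case of the superposition principle \cite[Theorem 2.5]{Trevisan}. Suppose a probability measure on $\R^n$ is a stationary weak solution of a Fokker--Planck equation with constant diffusion matrix, and the drift is integrable with respect to it. Then on each interval $[0,T]$ the associated SDE has a weak solution with this law at every time.

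Let $X'\sim\rho'$ and $b'_n(z)=\E(P_nb'(X')\mid P_nX'=z)$. Apply \eqref{eq:ibp} to $\partial_jf$ and sum over $j\le n$. This shows that $\Law(P_nX')$ is stationary for the generator $\sum_{j\le n}c_j\partial_j^2+\langle b_n',\nabla\rangle$. Hence there is a weak solution in $H_n$ of
\[
\dd Q'_\ell=b_n'(Q'_\ell)\,\dd\ell+(2\C)^{1/2}\dd B_\ell
\]
with law $\Law(P_nX')$ for every $\ell\le T$. Let $Q$ solve the equation with the Lipschitz drift $P_nb$, the same $B$, and $Q_0=0$. The law of $Q$ does not depend on $\rho'$. The difference $Q'-Q$ is absolutely continuous, and almost everywhere
\[
\frac{\dd}{\dd\ell}\norm{Q'_\ell-Q_\ell}\le-c\norm{Q'_\ell-Q_\ell}+\norm{b'_n(Q'_\ell)-P_nb(Q'_\ell)} .
\]
The inequalities of Gronwall, Minkowski and Jensen give
\[
W_p\bigl(\Law(P_nX'),\Law(Q_T)\bigr)\le e^{-cT}\norm{X'}_{L^p}+c^{-1}\norm{b'-b\circ P_n}_{L^p(\rho')} .
\]
The same bound holds with $(\rho,b)$ in place of $(\rho',b')$. Add the two bounds, use the triangle inequality, and let first $T\to\infty$ and then $n\to\infty$. The claim follows because $b\circ P_n\to b$ in $L^p(\rho)$ and in $L^p(\rho')$. In finite dimensions we take $n=\dim H$, and the argument applies to any inner product.
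\end{proof}

\begin{lemma}\label{lem:denoise}
Let $\mu$ have a Lipschitz initial score $F$ with $\langle F(z+h)-F(z),h\rangle\le\kappa\norm h^2$, and suppose $c:=\tau^{-1}-\kappa>0$. Then $u\mapsto\rho^u$ has a unique $W_2$-continuous version, which is Lipschitz with constant $(c\tau)^{-1}$. For every $u$, the measure $\rho^u$ has the initial score
\[
b^u(z)=F(z)-(z-u)/\tau .
\]
Its mean is $\bar z=u+\tau\int F\,\dd\rho^u$, and
\begin{equation}\label{eq:moments}
\int\norm{z-\bar z}^2\dd\rho^u\le\frac{\tr\C}c,\qquad
\Bigl(\int\norm{z-u}^2\dd\rho^u\Bigr)^{1/2}\le\sqrt{\frac{\tr\C}{c}}+\frac{\norm{F(u)}}c .
\end{equation}
\end{lemma}

\begin{proof}
Let $j\le n\le n'$, $f\in C_c^\infty(H_n)$ and $\psi\in C_c^\infty(H_{n'})$. Apply \eqref{eq:ibp} to $z\mapsto f(z)\psi(z+\sqrt\tau\xi)$ and average over $\xi$. Gaussian integration by parts gives
\[
c_j\,\E\,\partial_j\psi(z+\sqrt\tau\xi)=\tau^{-1/2}\,\E\bigl[\langle\xi,e_j\rangle\psi(z+\sqrt\tau\xi)\bigr],
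\]
and therefore
\[
\E\Bigl[\psi(U)\bigl(c_j\partial_jf(X_0)+f(X_0)\langle b^U(X_0),e_j\rangle\bigr)\Bigr]=0 .
\]
Let $\psi$ vary, and let $f$ run through a countable $C^1$-dense family. We find that $\rho^u$ has the initial score $b^u$ for almost every $u$. For any two such points, Lemma \ref{lem:compare} gives $W_2(\rho^u,\rho^{u'})\le\norm{u-u'}/(c\tau)$. These points are dense, since $\Law(U)$ has full support. The map thus has a unique continuous extension to $H$. The identity \eqref{eq:ibp} passes to $W_2$-limits because $b^u(z)$ is Lipschitz in $(u,z)$.

Taking $f=1$ gives $\int b^u\dd\rho^u=0$, which is the formula for $\bar z$. Taking $f=\langle z-z_0,e_j\rangle$ and summing over $j$ gives
\[
\tr\C=-\int\langle z-z_0,b^u(z)\rangle\,\dd\rho^u
\ge c\int\norm{z-z_0}^2\dd\rho^u-\langle\bar z-z_0,b^u(z_0)\rangle .
\]
The choices $z_0=\bar z$ and $z_0=u$ yield \eqref{eq:moments}.
\end{proof}

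\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $w_1=1-\alpha$ and $w_0=-\alpha$, so that $F_i=F_\alpha+w_ig$. Define
\[
\Delta_i=\int F_i\,\dd\rho_i-\int F_i\,\dd\rho_\alpha,\qquad i=0,1 .
\]
The theorem follows from the two estimates
\begin{align}
\norm{\Err(x,t)}_V&\le\lambda\theta\norm{\alpha\Delta_1+(1-\alpha)\Delta_0}_V,\label{eq:step1}\\
\norm{\Delta_i}_V&\le|w_i|\,\frac{\theta M_i}{1-\theta\kappa_i}\int\norm g_V\,\dd\rho_\alpha .\label{eq:step2}
\end{align}

\emph{Case (A).} Lemma \ref{lem:denoise} applies to all three measures. Together with \eqref{eq:score} it gives
\begin{equation}\label{eq:tweedie}
s(x,t;\mu_\beta)=e^{t/2}\int F_\beta\,\dd\rho_\beta ,
\end{equation}
so \eqref{eq:step1} is an equality. The initial scores of $\rho_i$ and $\rho_\alpha$ differ by $w_ig$. Since $\norm{\Delta_i}\le M_iW_1(\rho_i,\rho_\alpha)$, Lemma \ref{lem:compare} with $c=\tau^{-1}-\kappa_i$ gives \eqref{eq:step2}.

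\emph{Case (B).} For $X_0\sim\gamma$, the law of $X_0$ given $U=u$ is a Gaussian $\N(a,\Sigma)$, with $a=a(u)$ and with $\Sigma$ independent of $u$ \cite[Section 3.10]{BogachevGauss}. The conditional variance is at most the error variance of any linear predictor. With $k=\theta/\tau$ this gives
\[
\Sigma\le\operatorname{Cov}(X_0-kU)=(1-k)^2S+k^2\tau\,\C\le\theta\,\C .
\]
Hence $|\langle\Sigma h,h'\rangle|\le\theta\|\C^{1/2}h\|\,\|\C^{1/2}h'\|$ for all $h,h'\in H$. By duality,
\begin{equation}\label{eq:sigma}
\norm{\Sigma h}_\C\le\theta\norm{\C h}_\C .
\end{equation}
By Bayes' rule, $\rho_\beta\propto e^{\Phi_\beta}\N(a,\Sigma)$ for almost every $u$. By Gaussian integration by parts, its mean is $a+\Sigma\int\nabla\Phi_\beta\,\dd\rho_\beta$. Therefore
\begin{equation}\label{eq:exactB}
\Err(x,t)=\lambda\Sigma h,\qquad\text{where }\ \C h=\alpha\Delta_1+(1-\alpha)\Delta_0 .
\end{equation}
With \eqref{eq:sigma}, this proves \eqref{eq:step1} for every $t>0$.

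To prove \eqref{eq:step2}, define on $H_n$
\[
\Sigma_n=(1-\tfrac1n)P_n\Sigma P_n+\tfrac\theta n\,\C P_n,\qquad
\rho_\beta^n\propto e^{\Phi_\beta}\N(P_na,\Sigma_n).
\]
Then $0<\Sigma_n\le\theta\C$ on $H_n$. The initial score of $\rho^n_\beta$ is $P_nF_\beta(z)-\C\Sigma_n^{-1}(z-P_na)$, and $\langle\C\Sigma_n^{-1}h,h\rangle_\C\ge\theta^{-1}\norm h_\C^2$ for $h\in H_n$. We may thus apply Lemma \ref{lem:compare} in the norm $\norm\cdot_\C$, with $c=\theta^{-1}-\kappa_i$. This proves \eqref{eq:step2} with $\rho^n_\beta$ in place of $\rho_\beta$.

Let $\zeta\sim\N(0,\Sigma)$ and $\xi\sim\N(0,\C)$ be independent. The vectors
\[
P_n\bigl(a+\sqrt{1-1/n}\,\zeta+\sqrt{\theta/n}\,\xi\bigr)
\]
have laws $\N(P_na,\Sigma_n)$, converge to $a+\zeta$, and have norms at most $\norm a+\norm\zeta+\sqrt\theta\norm\xi$. The maps $e^{\Phi_\beta}$ and $e^{\Phi_\beta}F_i:H\to H_\C$ are continuous and grow at most exponentially. Fernique's theorem and dominated convergence therefore give \eqref{eq:step2} as $n\to\infty$.
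\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Now $\Delta_0=0$ and $\norm{\Delta_1}_\C\le2L$. If $\alpha\theta M<1$, repeat the proof of \eqref{eq:step2} with the roles of $\rho_1^n$ and $\rho_\alpha^n$ in Lemma \ref{lem:compare} exchanged. As $F_\alpha=\alpha F_1$, we can take $c=\theta^{-1}-\alpha M$, and we obtain
\[
\norm{\Delta_1}_\C\le\frac{(1-\alpha)\theta M}{1-\alpha\theta M}\,L .
\]
Since \eqref{eq:step1} holds for all $t$, this proves \eqref{eq:gauss}.

For optimality, take $H=\R$, $\C=1$, $\gamma=\N(0,r)$ and $x=0$. Then $a=0$ and $\Sigma=\theta$. Suppose first that $0<\theta M<1$, and put $\delta=R_\alpha(\theta M)\in(0,1)$. Let $\phi'$ be the continuous function that equals $1-\delta$ on $(-\infty,\alpha\theta(1-\delta)]$, equals $1$ on $[\theta,\infty)$, and is affine in between. Its slope there is
\[
\frac{\delta}{\theta(1-\alpha+\alpha\delta)}=M .
\]
So $\Phi_1(z)=L^2\phi(z/L)$ is admissible. Under $\rho_\beta$, the variable $\zeta=z/L$ has density proportional to
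\[
\exp\bigl(L^2[\beta\phi(\zeta)-\zeta^2/(2\theta)]\bigr).
\]
The bracket is strongly concave. Its maximum is at $\theta$ for $\beta=1$ and at $\alpha\theta(1-\delta)$ for $\beta=\alpha$. As $L\to\infty$ the laws of $\zeta$ concentrate at these points, so $\Delta_1/L\to\delta$. By \eqref{eq:exactB}, $\Err(0,t)=\alpha\lambda\theta\Delta_1$. Since $\Err$ is continuous in $x$, the number $\delta$ cannot be lowered.

If $\theta M\ge1$, use these examples with slopes increasing to $1/\theta$. They show that the best number is at least $1$, while $R_\alpha(1)=1$ and $R_\alpha\le2$.
\end{proof}

We now return to the regularized posterior sampler of \cite{Source}. In our notation the Gaussian score has the weight $1-\alpha$.

\begin{corollary}\label{cor:ip}
Let $\nu$ be a Gaussian prior with covariance $S\le r\C$. Let $\mu\propto e^{\Phi_1}\nu$, with $\Phi_1$ as in Theorem \ref{thm:gauss}. Then \eqref{eq:gauss} holds for $\mu_1=\mu^y$ and $\mu_0=\nu^y$, for all $A$, $y$ and $\Gamma_{\rm obs}$.

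Suppose in addition that $\dim H<\infty$, $S$ is invertible and $r<\infty$. Let $\hat\mu$ be the law at time $T$ of the solution of
\[
\dd Q_t=\bigl[\tfrac12Q_t+\alpha s(Q_t,T-t;\mu^y)+(1-\alpha)s(Q_t,T-t;\nu^y)\bigr]\dd t+\C^{1/2}\dd B_t .
\]
Then, with $X_0\sim\mu_\alpha$,
\[
\KL(\mu_\alpha\,\|\,\hat\mu)\le\tfrac16\alpha^2(1+\alpha)^2L^2M^2r^3+\KL\bigl(\Law(X_T)\,\|\,\Law(Q_0)\bigr).
\]
\end{corollary}

\begin{proof}
We have $\mu^y\propto e^{\Phi_1}\nu^y$ and $\Gamma_{\rm post}\le r\C$, so Theorem \ref{thm:gauss} applies with $\gamma=\nu^y$. The time reversal of $X$ solves the displayed SDE with $s(\cdot,\cdot;\mu_\alpha)$ in place of the mixed score. Both drifts are bounded perturbations of an affine drift with bounded coefficients, so both equations are weakly well posed. By Girsanov's theorem and the data processing inequality, $\KL(\mu_\alpha\|\hat\mu)$ is at most the initial divergence plus $\frac12\int_0^T\E\norm{\Err(X_t,t)}_\C^2\dd t$. The substitution $\ell=1/\tau$ has $|\dd\ell|=\lambda^2\dd t$, so
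\[
\int_0^\infty\lambda^2\theta^4\,\dd t=\int_0^\infty(r^{-1}+\ell)^{-4}\,\dd\ell=r^3/3 .
\]
The claim now follows from \eqref{eq:gauss}.
\end{proof}

Projecting $\nu$ onto $H_n$ and restricting $\Phi_1$ to $H_n$ does not increase $L$, $M$ or $r$. The constants in Corollary \ref{cor:ip} are therefore the same at every level of this discretization.

\section{A second-order mixed score}

By Theorem \ref{thm:main}, the error is driven by the difference $g$ of the initial scores. Moving the points at which the two scores are evaluated subtracts a constant from $g$, and so it can remove the leading part of the error. Put $d=s(x,t;\mu_1)-s(x,t;\mu_0)$ and
\[
\tilde s(x,t)=\alpha\,s\bigl(x-(1-\alpha)(1-e^{-t})d,\,t;\mu_1\bigr)
+(1-\alpha)\,s\bigl(x+\alpha(1-e^{-t})d,\,t;\mu_0\bigr).
\]
This is one step, started from zero, of the fixed-point iteration in \cite[Section 5.1]{Zheng}. It needs neither retraining nor derivatives of the scores. Write $\tilde\Err=\tilde s-s(\cdot,\cdot;\mu_\alpha)$.

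\begin{theorem}\label{thm:shift}
Let Assumption \ref{ass}(A) hold, let $\tau M\le\frac12$, and put $\eta=\sqrt{2\tau\tr\C}+\tau G$. Then for every $x\in H$,
\begin{equation}\label{eq:32}
\|\tilde\Err(x,t)\|\le8\alpha(1-\alpha)e^{t/2}M^2\tau\eta .
\end{equation}
If $F_0,F_1$ are Fr\'echet differentiable and their derivatives are $N$-Lipschitz in operator norm, then also
\begin{equation}\label{eq:2}
\|\tilde\Err(x,t)\|\le8\alpha(1-\alpha)e^{t/2}M\tau\bigl(M\tau G+4N\eta^2\bigr).
\end{equation}
\end{theorem}

By \eqref{eq:G}, these bounds are $O(t^{3/2})$ and $O(t^2)$, uniformly on bounded subsets of $H$.

\begin{proof}
We take $\kappa_i=M$, so that Lemmas \ref{lem:compare} and \ref{lem:denoise} apply with $c^{-1}\le2\tau$. Let $v=e^{-t/2}d$ and $\bar g=\int g\,\dd\rho_\alpha$. Let $\bar z$ be the mean of $\rho_\alpha$, and put $\sigma=\sqrt{2\tau\tr\C}$. By \eqref{eq:tweedie}, $v-\bar g=\Delta_1-\Delta_0$. Hence \eqref{eq:step2} and \eqref{eq:moments} give
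\begin{equation}\label{eq:centre}
\norm{v-\bar g}\le2\tau MG,\qquad
\norm{g-\bar g}_{L^2(\rho_\alpha)}\le\norm{g-g(\bar z)}_{L^2(\rho_\alpha)}\le2M\sigma .
\end{equation}
The shifted arguments in $\tilde s$ correspond to $u_i=u-w_i\tau v$. Let $\tilde\rho_i$ be the denoising law of $\mu_i$ at $u_i$. Its initial score differs from that of $\rho_\alpha$ by $w_i(g-v)$. By Lemma \ref{lem:compare} and \eqref{eq:centre},
\begin{equation}\label{eq:W}
\omega_i:=W_2(\tilde\rho_i,\rho_\alpha)\le4\tau M|w_i|\eta\le2\eta .
\end{equation}
Put $\tilde\Delta_i=\int F_i\,\dd\tilde\rho_i-\int F_i\,\dd\rho_\alpha$. Then \eqref{eq:tweedie} gives
\[
\tilde\Err=e^{t/2}\bigl(\alpha\tilde\Delta_1+(1-\alpha)\tilde\Delta_0\bigr).
\]
Since $\|\tilde\Delta_i\|\le M\omega_i$ and $\alpha|w_1|+(1-\alpha)|w_0|=2\alpha(1-\alpha)$, we obtain \eqref{eq:32}.

For \eqref{eq:2}, let $(Y,Y')$ be a $W_2$-optimal coupling of $\tilde\rho_i$ and $\rho_\alpha$. The formula for the mean in Lemma \ref{lem:denoise} gives
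\[
\E(Y-Y')=\tau\bigl(\tilde\Delta_i+w_i(\bar g-v)\bigr).
\]
Integrating the derivative $F_i'$ along the segment from $Y'$ to $Y$ shows that
\[
\norm{F_i(Y)-F_i(Y')-F_i'(\bar z)(Y-Y')}\le N\norm{Y-Y'}\bigl(\norm{Y'-\bar z}+\tfrac12\norm{Y-Y'}\bigr).
\]
The right-hand side has expectation at most $N\omega_i(\sigma+\omega_i/2)\le2N\omega_i\eta$. Using \eqref{eq:centre} and \eqref{eq:W}, we conclude that
\[
\|\tilde\Delta_i\|\le\tau M\|\tilde\Delta_i\|+|w_i|\bigl(2\tau^2M^2G+8\tau MN\eta^2\bigr).
\]
As $\tau M\le\frac12$, the first term can be absorbed into the left-hand side. This yields \eqref{eq:2}.
\end{proof}

The global estimates imply local ones, with no condition on the tails.

\begin{corollary}\label{cor:local}
Let $H=\R^n$ and $\C=I$. Let $p_0,p_1$ be probability densities that are positive and $C^{1,1}$ near a compact set $K$, and define $\mu_\alpha$ by \eqref{eq:mix}. Then $\Err=O(t)$ and $\tilde\Err=O(t^{3/2})$ uniformly on $K$ as $t\to0$. If the densities are $C^{2,1}$ near $K$, then $\tilde\Err=O(t^2)$.
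\end{corollary}

\begin{proof}
Choose a smooth cut-off $\chi$ that equals one on a neighbourhood $K'$ of $K$ and has compact support in the open set where the hypotheses hold. Put
\[
\hat p_i=\exp\bigl(\chi\log p_i-(1-\chi)|z|^2\bigr).
\]
After normalization these densities satisfy (A). In the $C^{2,1}$ case they also satisfy the extra hypothesis of Theorem \ref{thm:shift}. By Theorems \ref{thm:main} and \ref{thm:shift} and by \eqref{eq:G}, the claims hold for them.

Let $p$ be one of $p_0$, $p_1$, $p_1^\alpha p_0^{1-\alpha}$, and let $\hat p$ be its counterpart. Both are integrable, and they agree on $K'$. On a smaller compact neighbourhood of $K$, their convolutions with $\N(0,\tau I)$ are bounded below for small $t$. There the convolutions and their gradients differ by $O(e^{-c/t})$ for some $c>0$. Normalization does not affect scores, so the scores of $p$ and $\hat p$ also differ by $O(e^{-c/t})$ near $K$. This proves the claim for $\Err$.

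By \eqref{eq:tweedie} and Lemma \ref{lem:denoise}, the scores of $\hat p_i$ are locally bounded and Lipschitz, uniformly for small $t$. The shifts for the two pairs are therefore $O(t)$ and differ by $O(e^{-c/t})$. The claims for $\tilde\Err$ follow.
\end{proof}

Under the hypotheses of \cite[Theorem 3.2]{Source}, the densities are $C^3$ and positive near $K=\overline\Omega$. Corollary \ref{cor:local} thus recovers that theorem under weaker assumptions, and gives the rate $t^2$ for $\tilde s$ under the same assumptions.

\section{Mixtures without smoothness}

The Hilbert space framework of \cite[Assumption 2.3]{Source} requires
\begin{equation}\label{eq:standing}
\mu(H_\C)=1\quad\text{and}\quad\sup_{0<t\le T}\E\norm{s(X_t,t;\mu)}^2<\infty\quad\text{for all }T,\qquad X_0\sim\mu .
\end{equation}
These conditions do not suffice for any rate of convergence.

\begin{proposition}\label{prop:slow}
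Let $\dim H=\infty$, and let $\omega>0$ be a function with $\omega(t)\to0$ as $t\to0$. There exist $\C$ and equivalent Gaussian measures $\mu_0,\mu_1$ satisfying \eqref{eq:standing} such that, for $X_0\sim\mu_\alpha$,
\[
\limsup_{t\to0}\ \omega(t)^{-1}\bigl(\E\norm{\Err(X_t,t)}^2\bigr)^{1/2}=\infty .
\]
\end{proposition}

\begin{proof}
Choose $t_j>0$ with $\omega(t_j)\le j^{-4}$ and $\tau_j:=e^{t_j}-1\le2^{-j}$. Put $c_j=\tau_j/j^2$ and $k_{\beta,j}=(1+\beta/j)/\tau_j$, and let
\[
\mu_\beta=\bigotimes_j\N(0,c_j/k_{\beta,j}).
\]
These measures are equivalent because $\sum j^{-2}<\infty$, and $\mu_\alpha$ is the mixture \eqref{eq:mix}. The $j$th coordinate of the score is $-e^{t/2}k_{\beta,j}u_j/(1+\tau k_{\beta,j})$. Under $\mu_\beta$ we have
\[
\E\norm{X_0}_\C^2\le\sum_j\tau_j,\qquad
\E\norm{s(X_t,t;\mu_\beta)}^2\le e^t\sum_jc_jk_{\beta,j}\le2e^t\sum_jj^{-2},
\]
so \eqref{eq:standing} holds. At $t=t_j$, the $j$th coordinate of $\Err$ is
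\[
\lambda\Bigl(\frac{\alpha}{2+1/j}+\frac{1-\alpha}2-\frac1{2+\alpha/j}\Bigr)u_j
=\frac{\alpha(1-\alpha)\,\lambda u_j}{2j^2(2+1/j)(2+\alpha/j)} .
\]
Here $\lambda\ge1/\tau_j$ and $\E U_j^2\ge c_j\tau_j=\tau_j^2/j^2$. The root mean square error at time $t_j$ is therefore at least $\alpha(1-\alpha)j^{-3}/18$.
\end{proof}

After integration in time, no regularity is needed. The next theorem allows atoms, hard constraints and discontinuous densities.

\begin{theorem}\label{thm:rough}
Let $\mu_0,\mu_1$ be probability measures on $H$ with finite second moments that are not mutually singular. Let $X_0\sim\mu_\alpha$, with $\mu_\alpha$ as in \eqref{eq:mix}. Then
\begin{equation}\label{eq:rough}
\mathcal J:=\int_0^\infty\E\norm{\Err(X_t,t)}_\C^2\,\dd t\le2\log\frac1{Z_\alpha}.
\end{equation}
This bound is optimal for each $\alpha$ and each value of $Z_\alpha$. If the measures are equivalent and $\log(\dd\mu_1/\dd\mu_0)$ takes its values in an interval of length $\delta$, then also
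\begin{equation}\label{eq:osc}
\mathcal J\le\alpha^2(1-\alpha)^2\delta^4/64 .
\end{equation}
\end{theorem}

The process $D$ in the proof is, up to a factor, the R\'enyi term of \cite{Moufad}. Its evolution is a pathwise relative of Verd\'u's formula for mismatched estimation \cite{Verdu}, from which \eqref{eq:rough} can also be derived in finite dimensions. See \cite{Metzer} for a related identity for R\'enyi divergences.

\begin{proof}
We have $Z_\alpha\mu_\alpha\le\alpha\mu_1+(1-\alpha)\mu_0$, so $\mu_\alpha$ has a finite second moment. Moreover $\mu_\alpha\ll\mu_i$, so $\Err(X_t,t)$ is defined almost surely.

Fix $n$, and let $O_\ell=P_n(\ell X_0+\C^{1/2}B_\ell)$ with $B$ independent of $X_0$. For $\ell=1/\tau$, the vector $O_\ell/\ell$ has the law of $P_nU$. Write $q_0=p_0$, $q_1=p_1$ and $q_\beta=p_1^\beta p_0^{1-\beta}$ for $0<\beta<1$. For $\ell>0$ put
\[
\Lambda_\beta=\int\exp\bigl(\langle O_\ell,P_nz\rangle_\C-\tfrac\ell2\norm{P_nz}_\C^2\bigr)q_\beta(z)\,\varsigma(\dd z).
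\]
This is a positive smooth function of $(\ell,O_\ell)$. Let $m_\beta$ be the mean of $P_nz$ under the normalized integrand. It is the conditional mean of $P_nX_0$ given $P_nU=O_\ell/\ell$, computed with the prior $\mu_\beta$. Define
\[
D_\ell=\alpha\log\Lambda_1+(1-\alpha)\log\Lambda_0-\log\Lambda_\alpha,\qquad
\varepsilon_\ell=\alpha m_1+(1-\alpha)m_0-m_\alpha .
\]
H\"older's inequality gives $D_\ell\ge0$. As functions of $O_\ell$, both $\Lambda_0$ and $\Lambda_1$ are probability densities with respect to $\N(0,\ell\C P_n)$, and $\Lambda_\alpha/Z_\alpha$ is the density of $O_\ell$. A second use of H\"older's inequality gives $\E e^{D_\ell}\le1/Z_\alpha$. Hence $\E D_\ell\le\log(1/Z_\alpha)$.

The innovation $I_\ell=O_\ell-\int_0^\ell m_\alpha$ is a continuous martingale in the filtration of $O$, with covariation $\ell\C P_n$. It\^o's formula gives
\begin{equation}\label{eq:ito}
\dd\log\Lambda_\beta=\langle m_\beta,\dd I\rangle_\C+\tfrac12\bigl(\norm{m_\alpha}_\C^2-\norm{m_\beta-m_\alpha}_\C^2\bigr)\dd\ell ,
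\end{equation}
and therefore
\[
\dd D=\langle\varepsilon,\dd I\rangle_\C-\tfrac12\bigl(\alpha\norm{m_1-m_\alpha}_\C^2+(1-\alpha)\norm{m_0-m_\alpha}_\C^2\bigr)\dd\ell .
\]
By convexity, the drift is at most $-\frac12\norm\varepsilon_\C^2$. Start at $\ell_0>0$, localize the martingale, and use $D\ge0$. Letting $\ell_0\to0$, we obtain
\begin{equation}\label{eq:finite}
\E\int_0^\infty\norm{\varepsilon_\ell}_\C^2\,\dd\ell\le2\log(1/Z_\alpha).
\end{equation}

Under the additional hypothesis, $\partial_\beta^2\log\Lambda_\beta$ is a variance of $\log(p_1/p_0)$, and so it is at most $\delta^2/4$. It follows that $D\le\bar D:=\alpha(1-\alpha)\delta^2/8$. By It\^o's formula, the process $(\bar D-D)^2$ has drift at least $\norm\varepsilon_\C^2$. As it takes values in $[0,\bar D^2]$, the left-hand side of \eqref{eq:finite} is also at most $\bar D^2$.

Now let $n\to\infty$ with $\ell$ fixed. By martingale convergence, $m_\beta$ tends in $H$ to the mean of $\rho_\beta$ for almost every $u$, with respect to the law of $U$ under $\mu_\beta$. Since $\mu_\alpha\ll\mu_\beta$, this also holds under $\mu_\alpha$. So $\varepsilon_\ell$ converges almost surely to a vector with the law of $\Err(X_t,t)/\lambda$. The norm $\norm\cdot_\C$ is lower semicontinuous on $H$, and $|\dd\ell|=\lambda^2\dd t$. Fatou's lemma gives \eqref{eq:rough} and \eqref{eq:osc}.

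For optimality, take $H=\R$, $\C=1$, $Z\in(0,1)$ and $h>0$. Let $\mu_1$ and $\mu_0$ both put mass $Z$ at $0$, and put the remaining mass at $1$ and at $1+h$, respectively. Then $Z_\alpha=Z$, the measure $\mu_\alpha$ is the point mass at $0$, and $O=I=B$. As $h\to0$ we have $\varepsilon\to m_1$. Fatou's lemma and \eqref{eq:ito} give
\[
\liminf_{h\to0}\mathcal J\ge\E\int_0^\infty m_1^2\,\dd\ell
=-2\lim_{\ell\to\infty}\E\log\bigl(Z+(1-Z)e^{B_\ell-\ell/2}\bigr)=2\log\frac1Z .
\]
In the last step the logarithms tend to $\log Z$ almost surely. They are uniformly integrable, because they are bounded below and their exponentials have mean one.
\end{proof}

\section{Discussion and Conclusions}

The interpretation of the mixed score through a geometric mixture extends to Hilbert spaces, and the $O(t)$ estimate holds with constants that are stable under refinement. For a Gaussian regularizer it holds at all times, uniformly in the measurement model. Shifting the evaluation points gains one order in $t$ at twice the cost per step. Without smoothness, the overlap $Z_\alpha$ still controls the integrated error.

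The results have several limitations. They concern exact scores, so errors from training and time stepping are not included, and we make no claim about empirically tuned values of $\alpha$. In case (A), the existence of $\mu_\alpha$ in infinite dimensions is part of the hypothesis. A measure that is singular with respect to the regularizer and has no initial score, such as an empirical measure, is not covered. The exact constant in Theorem \ref{thm:gauss} for $\theta M>1$ remains open, as does a second-order estimate in case (B).

\end{document}
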